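\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\dist}{dist}

\title{Mean-Variance Stopping Problem:\\ the Vanishing Regularization Limit Need Not Exist}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dong and Zheng proposed to construct equilibria of the time-inconsistent mean-variance stopping problem by adding an entropy term of weight $\lambda$ and letting $\lambda\to0$. They left convergence open. We prove that the limit need not exist. For an explicit two-dimensional diffusion with real-analytic, Lipschitz and uniformly elliptic coefficients, and an open set of its two parameters, we determine the regularized equilibrium near maturity for all small $\lambda$. Up to explicit errors, it stops at the next date of the form $T-q^nr_0$, where $q>3$ is fixed and $r_0\sim c\sqrt{\lambda|\log\lambda|}$. These dates never settle. At every point sufficiently close to maturity, neither the value nor the stopping time converges, and the solution has a continuum of weak cluster points. We also give a one-dimensional example with a Lipschitz drift. Finally, for a class of square-root diffusions, we show that discrete-time equilibria diverge in the same way, and that their limit points form a circle of pure equilibria.
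\end{abstract}

\section{Introduction}
An investor who observes a diffusion $X$ and must sell by time $T$ faces the mean-variance (MV) stopping problem of choosing $\tau\le T$ to maximize
\begin{equation}\label{MV}
J(t,x;\tau)=\E_{t,x}[f(X_\tau)]-\frac\gamma2\Var_{t,x}[f(X_\tau)].
\end{equation}
For $\gamma>0$ the variance makes the problem time-inconsistent. Following Strotz \cite{Strotz}, one then looks for an equilibrium, a rule from which no future self wishes to deviate. Equilibria are hard to construct directly. On an infinite horizon, Christensen and Lindensj\"o \cite{CL} show that there may be none in their class of mixed strategies.

Dong and Zheng \cite{DZ} approach \eqref{MV} by approximation. They let the investor stop with an intensity, add an entropy reward of weight $\lambda$, and derive an extended HJB system for the regularized equilibrium. They solve this system on a short time interval and let $\lambda\to0$ formally, which gives a system of variational inequalities. They also take a formal limit of the discrete-time game, the usual route to extended HJB equations \cite{BKM}. For $\gamma=0$ the regularized values converge, by Dong \cite{Dong}. For $\gamma>0$, convergence is posed as an open problem in \cite[Sections 2 and 6]{DZ}.

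Vanishing entropy has been used to prove existence of equilibria in several other time-inconsistent models, by compactness arguments \cite{YY,WYZZ,BWYZ}. For stopping problems, Luo and Yu \cite{LY} obtain Sobolev convergence of a penalization scheme under hypotheses that include pointwise convergence of its values. Wang and Zhou \cite{WZ} construct a monotone convergent scheme under decreasing impatience. For time discretization, Desmettre \cite{Des} proves convergence for controlled diffusions that have a smooth equilibrium with a strongly concave Hamiltonian. Bayraktar et al.\ \cite{BWZtree} show that binomial trees may miss the best equilibrium value under non-exponential discounting. None of these results decides whether either approximation of \eqref{MV} in \cite{DZ} has a limit.

In this paper we show that each of them can fail to have one. The main result, Theorem \ref{thm:main}, concerns an explicit two-dimensional model. The model is real-analytic, satisfies the standing assumption of \cite{DZ}, and depends on time only through one linear term in the drift. For an open set of its two parameters, for small $\lambda$ and near maturity, the regularized investor sells approximately at the next date of the form
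\[
T-q^nr_0,\qquad n=0,1,2,\dots,\qquad r_0\sim c\sqrt{\lambda|\log\lambda|}.
\]
The model fixes the ratio $q$ but contains no preferred date. The position of the dates is set by $\log r_0$ modulo $\log q$, which goes around a circle infinitely often as $\lambda\to0$. So an arbitrarily small entropy term changes the selling date by a fixed fraction of the remaining time, and the method selects no limit (Corollary \ref{cor:main}).

Two further results complement this. Theorem \ref{thm:1d} gives a one-dimensional Brownian motion with a Lipschitz time-dependent drift, on a short horizon, for which the regularized equilibrium alternates between stopping at once and waiting until $T$. Theorem \ref{thm:discrete} treats time discretization for square-root diffusions, which lie outside the standing assumption. Under a crossing condition on an analytic growth rate, the limit points of the discrete equilibria near the crossing date are exactly a circle of pure equilibria.

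The proof of the main theorem follows one cycle of the extended HJB system backward from maturity. The intensity is negligible for a while. Then the stopping condition is met at some states, and the quadratic term discovered in \cite{DZ} makes stopping reinforce itself. Stopping spreads over the whole state space and resets the solution. The number of cycles grows like $|\log\lambda|$, so errors must add from cycle to cycle rather than multiply. We achieve this by proving that each reset is almost simultaneous at nearby states. A rearrangement inequality for Brownian occupation times identifies the ratio $q$.

Some of the ideas have precedents in other fields. The spreading step uses a travelling barrier of the kind familiar from combustion equations \cite{AW}. Selection of a phase by the logarithm of a regularization parameter was found by Drivas and Mailybaev \cite{DM} for singular ordinary differential equations. The one-dimensional example alternates between scales, as do the zero-temperature counterexamples of \cite{CH,Gw}.

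Section 2 introduces the problem and the model. Section 3 solves the regularized system on every horizon. Section 4 proves the main theorem. Section 5 treats dimension one and discrete time, and Section 6 concludes. The Appendix proves the occupation time estimate and a barrier lemma.

\section{Mean-Variance Stopping and its Relaxed Problem}
Let $dX_t=b(t,X_t)dt+\sigma(t,X_t)dW_t$ in $\R^d$, with generator $\mathcal L$. The standing assumption of \cite{DZ} is the following.

\begin{assumption}\label{ass:DZ}
The functions $b,\sigma,f$ are Lipschitz and of linear growth in $x$, uniformly in $t$, and $\sigma\sigma^T\ge cI$ for some $c>0$.
\end{assumption}

A Markov intensity $\pi(t,x)\ge0$ defines a random time $\tau$. It is the first time at which the integral of $\pi$ along the path exceeds an independent unit exponential variable, truncated at $T$. With $H(\pi)=\pi-\pi\log\pi\le1$, the regularized reward is
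\[
J^\lambda(t,x;\pi)=J(t,x;\tau)+\lambda\E_{t,x}\int_t^\tau H(\pi(v,X_v))\,dv.
\]
The intensity is an equilibrium if, at every $(t,x)$, replacing it by any positive constant on $[t,t+h]$ increases $J^\lambda$ by at most $o(h)$. The extended HJB system is
\begin{equation}\label{HJB}
\left\{
\begin{aligned}
&(\partial_t+\mathcal L)V^\lambda+\lambda\pi-\frac\gamma2|\sigma^T\partial_xg^\lambda|^2=0,\qquad
(\partial_t+\mathcal L)g^\lambda=\pi(g^\lambda-f),\\
&\pi=\exp\Big(-\frac{V^\lambda+\frac\gamma2(f-g^\lambda)^2-f}{\lambda}\Big),\qquad V^\lambda(T,\cdot)=g^\lambda(T,\cdot)=f.
\end{aligned}\right.
\end{equation}
We use the verification theorem \cite[Theorem 3.1]{DZ}. Under Assumption \ref{ass:DZ}, suppose that a classical solution, its derivatives and $\pi$ are continuous with polynomial growth. Then $\pi$ is an equilibrium, $V^\lambda=J^\lambda(\cdot\,;\pi)$, and $g^\lambda=\E f(X_{\tau^\lambda})$, where $\tau^\lambda$ is the time defined by $\pi$.\footnote{The gradient term is printed with coefficient $\gamma$ in \cite[(3)]{DZ}. The proof there, which starts from the linear equations for $g^\lambda$ and $V^\lambda-\frac\gamma2(g^\lambda)^2$, gives $\gamma/2$. This is also the coefficient used in \cite[Section 5.1]{DZ}.}

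We take $\gamma=2$ throughout. Multiplying $f$ and $\lambda$ by $2/\gamma$ transfers all results to any $\gamma>0$.

Our model has an asset $X$ and a volatility factor $Y$. For $\rho,\varepsilon>0$, put $R=1+\rho$ and
\[
\alpha(z)=1+\frac\rho2\big(1+\tanh(\cosh z\,\sin z)\big)\in[1,R].
\]
With independent Brownian motions $W^1,W^2$, let
\begin{equation}\label{model}
\left\{
\begin{aligned}
dX_t&=\big(\alpha(\arsinh Y_t)+\varepsilon(T-t)\big)dt+\sqrt{\alpha(\arsinh Y_t)}\,dW^1_t,\\
dY_t&=\tfrac12Y_t\,dt+\sqrt{1+Y_t^2}\,dW_t^2,\qquad\qquad f(x,y)=x.
\end{aligned}\right.
\end{equation}
The process $\arsinh Y$ is a standard Brownian motion. For $z=\arsinh y$, the derivative of $\cosh z\sin z$ with respect to $y$ is $\tanh z\sin z+\cos z$, which is bounded. Hence the coefficients are real-analytic and satisfy Assumption \ref{ass:DZ}.

For a standard Brownian motion $B$ and a bounded Borel function $\varphi$, define
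\[
A_t^\varphi(z)=\int_0^t\varphi(z+B_v)\,dv,\qquad
\Psi_\varphi(t,z)=\Var A^\varphi_t(z)-\big(\E A^\varphi_t(z)\big)^2,
\]
and set
\[
\kappa=\kappa(\rho)=\sup_{z\in\R}\Psi_{1+\rho\mathbf 1_{(0,\infty)}}(1,z).
\]

\begin{assumption}\label{ass:par}
The parameters satisfy $0<\kappa<\frac12$, $\kappa<\varepsilon<2\kappa$ and $\beta:=\kappa-\frac\varepsilon2<\frac1{400}$.
\end{assumption}

This defines a nonempty open set of pairs $(\rho,\varepsilon)$. Indeed, $\kappa$ is continuous and $\kappa(0)=-1$. Choose $z$ so negative that $\Gamma=\int_0^1\mathbf 1_{\{z+B_v>0\}}dv$ is positive with probability less than $1/2$. Then $\E\Gamma^2>2(\E\Gamma)^2$ by the Cauchy--Schwarz inequality, so $\kappa(\rho)\to\infty$ as $\rho\to\infty$.

Assumption \ref{ass:par} is in force in Sections 3 and 4 and in Appendix A. We put
\[
q=\frac{2\kappa+\varepsilon}{2\kappa-\varepsilon}>3.
\]

\section{Extended HJB Equation for the Regularized Problem}
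Let $s=T-t$, $z=\arsinh y$, $a=\alpha(z)+\varepsilon s$ and $\cP=\partial_s-\frac12\partial_{zz}$. Substitute
\[
g^\lambda=x+u(s,z),\qquad V^\lambda=x+Z(s,z)+u(s,z)^2 .
\]
For the model \eqref{model}, the system \eqref{HJB} becomes
\begin{equation}\label{red}
(\cP+\pi)u=a,\qquad \cP Z=\varepsilon s-2au+\pi(\lambda+2u^2),\qquad \pi=e^{-\Phi/\lambda},\quad\Phi=Z+2u^2,
\end{equation}
with $u=Z=0$ at $s=0$. The horizon $T$ no longer appears. The second equation is equivalent to
\begin{equation}\label{red2}
(\cP+\pi)Z=\varepsilon s-2au+\lambda H(\pi).
\end{equation}

\begin{theorem}\label{thm:exist}
For the model \eqref{model} and all $\lambda,T>0$, the system \eqref{HJB} has exactly one classical solution with $V^\lambda-f$ and $g^\lambda-f$ bounded. It is given by \eqref{red}, and its intensity is an equilibrium. The functions $u,Z$ are uniformly continuous on $[0,T]\times\R$ and satisfy
\begin{equation}\label{apriori}
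0\le u\le(R+\varepsilon s)s,\qquad -(R+\varepsilon s)^2s^2\le Z\le\tfrac\varepsilon2s^2+\lambda s.
\end{equation}
\end{theorem}

\begin{proof}
The nonlinearity in \eqref{red} is locally Lipschitz in $(u,Z)$, uniformly in $z$. So a bounded mild solution exists locally in time, and it is classical by interior regularity. The maximum principle gives the bounds on $u$. It then gives the lower bound on $Z$ from \eqref{red} and the upper bound from \eqref{red2}. The solution is therefore global.

Since $\cP u$ and $\cP Z$ are bounded, $u$ and $Z$ are uniformly continuous with bounded first derivatives in $z$. Since $\alpha'=O(e^{|z|})$, Duhamel's formula shows that the second derivatives in $z$ and the first in $s$ are $O(e^{|z|})=O(1+|y|)$. Thus the verification theorem applies.

Now take two solutions in the stated class, possibly depending on $x$. Their intensities are bounded above and away from zero. By the Feynman--Kac formula, each satisfies
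\[
u=\E[X_\tau-x],\qquad Z=\E\Big[(X_\tau-x)-(X_\tau-x)^2+\lambda\int_t^\tau H(\pi)\,dv\Big].
\]
The increments of $X$ have moments bounded uniformly in the starting point. Hence the differences of $u$ and of $Z$ at time $s$ are bounded by a constant times $\int_0^s\|\pi_1-\pi_2\|_\infty$. As $\pi$ is a locally Lipschitz function of $(u,Z)$, Gronwall's lemma gives uniqueness.
\end{proof}

From now until the end of Section 4, $C$ and $c$ denote positive constants depending only on $\rho$ and $\varepsilon$. For large $|z|$ the function $\alpha$ is close to a square wave. The next lemma, proved in Appendix \ref{app:A}, says that its sharp steps maximize $\Psi_\alpha$ to leading order.

\begin{lemma}\label{lem:occ}
Let $0<t\le1$.
\begin{enumerate}
\item[(i)] For all $z$, $\Psi_\alpha(t,z)\le\kappa t^2+Ct^3$.
\item[(ii)] If $\sin z_1=0$ and $|z_1|\ge2\log(1/t)$, there is $z$ with $|z-z_1|\le C\sqrt t$ and $\Psi_\alpha(t,z)\ge\kappa t^2-Ct^3$.
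\end{enumerate}
\end{lemma}

This explains the ratio $q$. Selling at the deterministic date $T-\theta$, where $\theta<s$, gives
\begin{equation}\label{det}
J(t,x,y;T-\theta)=x+\tfrac\varepsilon2(s^2-\theta^2)-\Var A^\alpha_{s-\theta}(z).
\end{equation}
For this rule, the quantity $V-f+(f-g)^2$ that governs the intensity has leading-order infimum over $z$ equal to
\begin{equation}\label{factor}
\tfrac\varepsilon2(s^2-\theta^2)-\kappa(s-\theta)^2=\beta(s-\theta)(q\theta-s).
\end{equation}
So a selling date at distance $\theta$ from maturity should create another at distance $q\theta$.

\section{Oscillation as the Regularization Vanishes}
Let $r_0=r_0(\lambda)\in(0,1)$ be the solution of
\[
\beta r_0^2=\lambda\log(1/r_0),
\]
and set $r_n=q^nr_0$ for $n\ge0$ and $r_{-1}=0$. The map $\lambda\mapsto r_0$ is a continuous increasing bijection from $(0,\infty)$ to $(0,1)$, and $r_0\sim\sqrt{\lambda|\log\lambda|/(2\beta)}$ as $\lambda\to0$. Put
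\[
\omega_n=|\log\lambda|^{-1/2}+r_n.
\]

\begin{theorem}\label{thm:main}
Consider the model \eqref{model} under Assumption \ref{ass:par}. There are $C,T_0,\lambda_0>0$, depending only on $\rho$ and $\varepsilon$, with the following property. Let $\lambda\le\lambda_0$, let $n\ge0$ satisfy $r_n\le T_0$, and let
\[
r_{n-1}+C\omega_nr_n\le T-t\le r_n-C\omega_nr_n .
\]
Then, for every $(x,y)\in\R^2$,
\begin{align*}
\E_{t,x,y}\big|\tau^\lambda-(T-r_{n-1})\big|&\le C\omega_nr_n,\\
\big|g^\lambda(t,x,y)-\E_{t,x,y}X_{T-r_{n-1}}\big|&\le C\omega_nr_n,\\
\big|V^\lambda(t,x,y)-J(t,x,y;T-r_{n-1})\big|&\le C\omega_nr_n^2+\lambda|\log\lambda|.
\end{align*}
\end{theorem}

\begin{corollary}\label{cor:main}
Under the same assumptions there is $T_1>0$ such that, at every $(t,x,y)$ with $0<T-t\le T_1$, none of $V^\lambda(t,x,y)$, $g^\lambda(t,x,y)$ and the law of $\tau^\lambda$ converges as $\lambda\to0$. For every $T>0$, the family $g^\lambda-f$ has a continuum of distinct weak-$*$ cluster points in $L^\infty([0,T]\times\R^2)$.
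\end{corollary}

\subsection{One Cycle}
Fix a scale $r\le1/2$ and put $\mu=\lambda/r^2$. In this subsection $u,Z,\pi$ denote the rescaled functions
\[
r^{-1}u(rs,\sqrt rz),\qquad r^{-2}\big(Z(rs,\sqrt rz)+\lambda\log(1/r)\big),\qquad r\pi(rs,\sqrt rz).
\]
With $\alpha_r(z)=\alpha(\sqrt rz)$ and $a=\alpha_r+r\varepsilon s$, they satisfy
\begin{gather}
(\cP+\pi)u=a,\qquad \cP Z=\varepsilon s-2au+\pi(\mu+2u^2),\qquad\pi=e^{-\Phi/\mu},\quad\Phi=Z+2u^2,\label{sys}\\
(\cP+\pi)Z\le\varepsilon s-2au+\mu.\label{sys2}
\end{gather}
The initial values are $u=0$ and $Z=\mu\log(1/r)$. Let $\Lambda=(\tau^\lambda-t)/r$ be the rescaled waiting time. Since $a\ge1$, we have $\E\Lambda\le u$.

Put $M=8(R+1)^2$ and $C_0=64M$. Suppose $\mu\le1$ and $\mu\log(1/r)\le\beta$. Then \eqref{apriori} shows that $a$, $u$, $|Z|$, $2au$ and $\varepsilon s+\mu+a$ are all at most $M$ for $s\le2$.

\begin{proposition}\label{prop:cycle}
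There are $C_1,\eta_*>0$, depending only on $\rho$ and $\varepsilon$, with the following property. Suppose
\[
\sqrt\mu+r\le\eta\le\eta_*,\qquad \mu\log(1/r)\le\beta,\qquad 0\le h\le\eta^{1/5},
\]
and that one of two cases holds.
\begin{enumerate}
\item[(I)] $\mu\log(1/r)=\beta$. In this case put $\theta\equiv0$ and $\zeta=\beta$.
\item[(II)] There is a $q\eta$-Lipschitz function $\theta$ on $\R$ with $|q\theta-1|\le h$, such that $u,|Z|\le2C_0\eta$ on the graph $s=\theta(z)$. In this case put $\zeta=0$.
\end{enumerate}
Write $\ell=s-\theta(z)$, $A=A^{\alpha_r}_\ell(z)$ and
\[
u^0(s,z)=\E A,\qquad Z^0(s,z)=\zeta+\tfrac\varepsilon2\big(s^2-\theta(z)^2\big)-\E A^2 .
\]
Then:
\begin{enumerate}
\item[(a)] For $\theta(z)+C_1\eta\le s\le1-h-C_1\eta$, we have $|u-u^0|+|Z-Z^0|+\E|\Lambda-\ell|\le C_1\eta$.
\item[(b)] There is an $\eta$-Lipschitz function $\theta^+$ with $|\theta^+-1|\le h+C_1\eta$, such that $u,|Z|\le C_0\eta$ on its graph.
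\end{enumerate}
\end{proposition}

Two features of (b) allow us to iterate. The coefficient of $h$ is one, and the bound on the new graph does not involve $h$ or $C_1$.

\begin{proof}
We choose constants $K_1,K_2,K_3$ in this order, and $\eta_*$ last. The constants $C,c$ do not depend on $K_2$ or $K_3$. We write $o(1)$ for quantities that tend to zero uniformly as $\eta_*\to0$.

Since $\mu\le\eta^2$, we have $e^{-\eta/\mu}\le\eta$ and $\mu e^{\eta/\mu}\ge\eta^2e^{1/\eta}$. Thus \eqref{sys} gives
\begin{equation}\label{switch}
\begin{aligned}
\Phi\ge\eta\ &\Longrightarrow\ \pi\le\eta,\\
\Phi\le-\eta\ &\Longrightarrow\ \cP(-Z)\le-\eta^{-3},\ \text{ and also }\ \cP u\le-\eta^{-3}\text{ if }u\ge\eta.
\end{aligned}
\end{equation}
Put $\Phi^0=Z^0+2(u^0)^2$ and $m=\zeta+\beta\ell\,(q\theta(z)-s)$. By \eqref{factor}, Brownian scaling and Lemma \ref{lem:occ}(i),
\begin{equation}\label{m}
\Phi^0=m+\kappa\ell^2-\Psi_{\alpha_r}(\ell,z)\ge m-C\eta\qquad(\theta(z)\le s\le2).
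\end{equation}

\medskip\noindent{\it Step 1. Comparison with waiting.}
Suppose that $u,|Z-\zeta|\le C\eta$ on the graph of $\theta+K\eta$, where $K\ge0$ is a constant. Take $(s,z)$ above this graph with $s\le2$. Let $\varsigma$ be the time at which the path $v\mapsto(s-v,z+B_v)$ hits the graph. Then $|\varsigma-\ell|\le K\eta+q\eta\sup_{v\le2}|B_v|$. It\^o's formula along the path gives
\[
u=\E\int_0^\varsigma(a-\pi u)\,dv+O(\eta),\qquad
Z=\zeta+\E\int_0^\varsigma\big(\varepsilon(s-v)-2au+\pi(\mu+2u^2)\big)dv+O(\eta).
\]
The function $\hat u=\E\int_0^\varsigma a\,dv$ equals $u^0+O(\eta)$. By the Markov property,
\[
2\E\int_0^\varsigma a\hat u\,dv=\E\Big(\int_0^\varsigma a\,dv\Big)^2=\E A^2+O(\eta).
\]
Therefore
\begin{equation}\label{oneside}
u\le u^0+C\eta,\qquad Z\ge Z^0-C\eta .
\end{equation}
If moreover $\pi\le\eta$ between the graph and time $s$, then
\begin{equation}\label{twoside}
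|u-u^0|+|Z-Z^0|+\E|\Lambda-\ell|\le C\eta .
\end{equation}
For the last term we used $\mathbb P(\Lambda<\varsigma)\le2\eta$ and $\E(\Lambda-\varsigma)^+\le C\eta$. The second bound follows from $\E\Lambda\le u$ on the graph.

\medskip\noindent{\it Step 2. The intensity switches off.}
We have $Z^0\ge\zeta+\varepsilon\theta\ell-R^2\ell^2$. In both cases there is therefore a constant $\ell_0\in(0,1/4)$ such that $Z^0\ge c\ell$ for $\ell\le\ell_0$. Apply \eqref{oneside} with $K=0$ and choose $K_1$ large. Then
\[
\Phi\ge Z\ge2\eta\qquad\text{for }K_1\eta\le\ell\le\ell_0 .
\]
On the graph of $\theta+K_1\eta$, \eqref{oneside} gives $u\le C\eta$ and $Z\ge\zeta-C\eta$, while \eqref{sys2} gives $Z\le\zeta+C\eta$. So Step 1 also applies with $K=K_1$.

Put $s_a=1-h-K_2\eta$. For $\ell\ge\ell_0$ and $s\le s_a$ we have $m\ge\beta\ell_0K_2\eta$. Suppose that $\Phi\ge\eta$ on $\{\theta+K_1\eta\le s\le s'\}$ for some $s'\le s_a$. Then \eqref{twoside} holds on this set. If $K_2$ is large, \eqref{m} improves the bound to $\Phi\ge2\eta$ there. Since $\Phi$ is uniformly continuous, we can increase $s'$ up to $s_a$. This proves (a).

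\medskip\noindent{\it Step 3. The system near $s=1$.}
The rest of the proof takes place on $I\times\R$, where $I=[s_a,s_a+\eta^{1/6}]$. There $\ell\ge1/2$ and $m=o(1)$. Put
\[
U=Z+\frac u4,\qquad u_*=\frac1{32}.
\]
We have $Z^0=m+\kappa\ell^2-\E A^2$ and $u^0\ge\ell\ge1/2$. So at $s=s_a$,
\[
U\le\kappa\ell^2-(u^0)^2+\tfrac14u^0+o(1)\le-(\tfrac12-\kappa)(u^0)^2+o(1)\le-c .
\]
Also $(\cP+\pi)U\le M$. Let $S\ge0$ be the bounded solution of $(\cP+\pi)S=0$ with $S(s_a,\cdot)=1$. By comparison,
\[
U\le-cS+M(s-s_a),\qquad u\le MS+M(s-s_a).
\]
It follows that
\begin{equation}\label{U}
U\le M(s-s_a),\qquad\text{and}\qquad U<0\ \text{ wherever }u\ge u_*.
\end{equation}
Moreover $\Phi=U-u/4+2u^2$, and $-u/4+2u^2\le-3/512$ on $[u_*,3u_*]$. Hence
\begin{equation}\label{ign}
\pi\ge e^{1/(200\mu)}\qquad\text{wherever }u_*\le u\le3u_*.
\end{equation}
Put $\nu=e^{1/(500\mu)}$. We call $(s',z')\in I\times\R$ a \emph{seed} if $u(s',z)\le u_*$ whenever $|z-z'|\le1/\nu$.

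\medskip\noindent{\it Step 4. Seeds appear.}
Put $s_b=1+h+K_3\eta$. For small $\eta_*$ we have $s_b+7\eta\in I$. Take any zero $z_1$ of the sine with $|z_1|\ge2\log(2/r)$. Apply Lemma \ref{lem:occ}(ii) with $t=r(s_b-\theta(z_1/\sqrt r))$. After rescaling, and using the Lipschitz bound on $\theta$, we obtain a point $z'$ with
\[
|z'-z_1/\sqrt r|\le C,\qquad|\Phi^0-m|(s_b,z')\le C\eta .
\]
We claim that $(s_b+\eta,z')$ is a seed.

Let $(\bar u,\bar Z)$ solve the two differential equations in \eqref{sys} on $I$ with $\pi$ replaced by zero, starting from $(u,Z)(s_a,\cdot)$. Put $\bar\Phi=\bar Z+2\bar u^2$. The computation of Step 1, with intensity $\pi\mathbf 1_{\{s\le s_a\}}$, gives $|\bar u-u^0|+|\bar Z-Z^0|\le C\eta$.

The functions $u^0$ and $Z^0$ are $C$-Lipschitz. Indeed, the first two moments of $A_\ell^{\alpha_r}(z)$ are clearly Lipschitz in $\ell$. They are Lipschitz in $z$ because they solve heat equations with bounded sources and zero initial data. Since $m(s_b,z')\le-\beta K_3\eta/2$, a large $K_3$ gives
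\[
\bar\Phi\le-2\eta\qquad\text{on }Q=[s_b,s_b+\eta]\times[z'-\eta,z'+\eta].
\]

Stopping may already have begun before $s_b$, so we must still compare $\Phi$ with $\bar\Phi$. Set $D=\bar u-u\ge0$ and $N=Z-\bar Z$. By \eqref{sys} and \eqref{sys2},
\[
(\cP+\pi)D=\pi\bar u,\qquad(\cP+\pi)N\le2aD+\mu-\pi\bar Z .
\]
With $k(s)=2\bar u(s_b,z')+u_*/2+2M(s-s_a)$, this yields
\[
(\cP+\pi)(N-kD)\le\mu-\pi(\bar Z+k\bar u).
\]
For a sufficiently small constant $\delta>0$, we have on $I\times[z'-\delta,z'+\delta]$
\[
\bar Z+k\bar u=\bar\Phi+(k-2\bar u)\bar u\ge u_*/4-C\delta-o(1)\ge0 .
\]
The function $N-kD$ vanishes at $s_a$ and is at most $C$. The Feynman--Kac formula in this cylinder therefore gives
\[
N-kD\le\mu+C\exp(-c\eta^{-1/6})\le\eta\qquad\text{on }Q.
\]
On $Q$ we also have $k-2\bar u=u_*/2+o(1)$. Hence, at points of $Q$ where $u\ge u_*/2$,
\[
\Phi=\bar\Phi+N-2(\bar u+u)D\le\bar\Phi+\eta+(k-2\bar u-2u)D\le-\eta .
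\]
By \eqref{switch} and Lemma \ref{lem:barrier}, $u(s_b+\eta,z)\le u_*/2+M(z-z')^2/\eta^2$ for $|z-z'|\le\eta$. As $1/\nu=o(1)\eta$, the claim follows.

Every real number is within distance $L=Cr^{-1/2}\log(2/r)$ of such a point $z'$. Since $\log(1/r)\le\beta/\mu\le1/(400\mu)$,
\begin{equation}\label{L}
L/\nu\le C\mu^{-1}\exp\Big(\frac1{800\mu}-\frac1{500\mu}\Big)\le\mu\le\eta .
\end{equation}

\medskip\noindent{\it Step 5. Stopping spreads from every seed.}
Fix a nondecreasing $C^2$ function $\phi$ on $(-\infty,1]$ such that
\[
\phi(\xi)=u_*\ \text{ for }\xi\le0,\qquad\phi(\xi)=2u_*+2M(1-e^{2-4\xi})\ \text{ for }\tfrac12\le\xi\le1.
\]
Then $\phi(1)>M$, and $\phi'+\frac12\phi''\le-1$ on $[\frac12,1]$. Given a seed $(s',z')$, put $\xi=\nu|z-z'|-\nu^2(s-s')$. We claim that $u\le\phi(\xi)$ on the compact set $\{s\in I,\ s\ge s',\ \xi\le1\}$.

The inequality holds when $s=s'$ and when $\xi=1$. If it failed, there would be an earliest point at which $u-\phi(\xi)$ equals some fixed number in $(0,u_*)$. At that point
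\[
\cP u\ge\cP\phi(\xi)=-\nu^2(\phi'+\tfrac12\phi'').
\]
If $\xi\ge1/2$, this contradicts $\cP u\le M<\nu^2$. If $\xi<1/2$, then $u\in[u_*,3u_*]$. In that case \eqref{ign} gives $\cP u\le M-u_*e^{1/(200\mu)}$, which is again a contradiction because $\nu^2=e^{1/(250\mu)}$. This proves the claim.

Define
\[
\hat\theta(z)=\inf\{s'+|z-z'|/\nu:\ (s',z')\text{ is a seed}\}.
\]
This function is $(1/\nu)$-Lipschitz. By Step 4 and \eqref{L}, $s_a\le\hat\theta\le s_b+2\eta$. By the claim, $u\le u_*$ on the strip
\[
\Sigma=\{(s,z):\hat\theta(z)\le s\le\hat\theta(z)+5\eta\}.
\]

\medskip\noindent{\it Step 6. Synchronization.}
We show that $U\le7M\eta$ on $\Sigma$. Fix $z_0$ and put $s_1=\hat\theta(z_0)-\eta$. If $s_1\le s_a$, the bound at $z_0$ follows from \eqref{U}.

Otherwise there is no seed in $[s_a,s_1]\times[z_0-3,z_0+3]$, because $3/\nu<\eta$. By \eqref{U}, at each time in $[s_a,s_1]$ the function $w=\max(U,0)$ has a zero in every closed interval of length $2/\nu$ centred in $[z_0-3,z_0+3]$. Take a smooth cutoff $\chi$ supported in $[z_0-2,z_0+2]$ and equal to one on $[z_0-1,z_0+1]$. Put $\mathcal E(s)=\int w^2\chi^2dz$. We have $w\le1$, and $\cP U\le M$ where $U>0$. Integration by parts, followed by Poincar\'e's inequality on intervals of length $2/\nu$, gives
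\[
\mathcal E'\le-\int|\partial_z(w\chi)|^2dz+\int w^2(\chi')^2dz+2M\int w\chi^2dz\le-\frac{\nu^2}4\mathcal E+C .
\]
Since $\mathcal E(s_a)=0$, we get $\mathcal E(s_1)\le C\nu^{-2}$. For $(s,z_0)\in\Sigma$ we have $\eta\le s-s_1\le6\eta$. The Feynman--Kac formula and the Cauchy--Schwarz inequality now give
\[
U(s,z_0)\le\E\,w(s_1,z_0+B_{s-s_1})+6M\eta\le C\eta^{-1/4}\nu^{-1}+2e^{-1/(12\eta)}+6M\eta\le7M\eta .
\]

\medskip\noindent{\it Step 7. The reset.}
By Steps 5 and 6, $\Phi=U-u/4+2u^2\le7M\eta-u/8$ on $\Sigma$. So $\Phi\le-\eta$ wherever $u\ge C_0\eta$ in $\Sigma$. Apply \eqref{switch} and Lemma \ref{lem:barrier} in boxes contained in $\Sigma$. This gives
\[
u(s,z)\le C_0\eta\qquad\text{for }2\eta\le s-\hat\theta(z)\le\tfrac92\eta .
\]
In this smaller strip, $Z\le-2\eta$ implies $\Phi\le-\eta$. Lemma \ref{lem:barrier}, applied to $-Z$, gives $Z\ge-2\eta$ on the graph of $\theta^+=\hat\theta+4\eta$. On that graph also $Z\le U\le7M\eta$. Finally $|\theta^+-1|\le h+(K_2+K_3+6)\eta$. This proves (b).
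\end{proof}

\subsection{Iteration of the Cycle}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\mu_n=\lambda/r_n^2=q^{-2n}\mu_0$. Here $\mu_0=\beta/\log(1/r_0)$ is comparable to $|\log\lambda|^{-1}$, and $\mu_n\log(1/r_n)\le\beta$. Define
\[
\eta_n=\sqrt{\mu_n}+\mu_0^2+r_n,\qquad h_n=C_1\sum_{0\le j<n}\eta_j .
\]
If $r_n\le1$, then $n\le C/\mu_0$. Summing the geometric series gives
\begin{equation}\label{sum}
h_{n+1}\le C(\sqrt{\mu_0}+r_n)\le C\min(\omega_n,\eta_n^{1/4}).
\end{equation}
We can therefore choose $\lambda_0$ and $T_0$ such that $\eta_n\le\eta_*$ and $h_n\le\eta_n^{1/5}$ whenever $\lambda\le\lambda_0$ and $r_n\le T_0$.

We apply Proposition \ref{prop:cycle} with $(r,\eta,h)=(r_n,\eta_n,h_n)$, by induction on $n$. For $n=0$, case (I) holds by the definition of $r_0$. Suppose the proposition applies at scale $r_n$. In passing to scale $r_{n+1}$, the graph in (b) becomes the graph of $\theta(z)=\theta^+(\sqrt qz)/q$. The value $u$ becomes $u/q$, and $Z$ becomes $Z/q^2-\mu_{n+1}\log q$. We have $\eta_n\le q\eta_{n+1}$ and $\mu_{n+1}\le\eta_{n+1}^2$. So case (II) holds at scale $r_{n+1}$, provided $\lambda_0$ and $T_0$ are small.

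Thus (a) holds at every scale $r_n\le T_0$, with $|\theta-r_{n-1}/r_n|\le h_n$. Replacing $\theta$ by $r_{n-1}/r_n$ in (a) costs at most $Ch_n$. Undo the scaling and use \eqref{det} and \eqref{sum}. The three estimates follow. The shift $\lambda\log(1/r_n)$ in $Z$ cancels $\zeta r_n^2$ when $n=0$, and it is at most $\lambda|\log\lambda|$ otherwise.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
Fix $\vartheta\in(0,1/2]$ and let $s=T-t$ be small in terms of $\vartheta$. Choose $\lambda_k\to0$ with $r_0(\lambda_k)=q^{-k}(1-\vartheta)s$. Then $r_k=(1-\vartheta)s$ and $r_{k+1}\ge3s/2$, so Theorem \ref{thm:main} applies with $n=k+1$ for large $k$. By \eqref{det}, all limit points along this sequence satisfy
\begin{gather*}
\E\tau-t=\vartheta s+O(s^2),\qquad \vartheta s-Cs^2\le g-x\le R\vartheta s+Cs^2,\\
(\tfrac12\varepsilon\vartheta-R^2\vartheta^2)s^2-Cs^3\le V-x\le\varepsilon\vartheta s^2+Cs^3 .
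\end{gather*}
For $\vartheta_1=\varepsilon/(4R^2)$ and $\vartheta_2=\vartheta_1/(8R)$, the corresponding ranges are disjoint when $s$ is small. This proves the first assertion.

For $p\in[1,q)$, take $r_0(\lambda_k)=pq^{-k}$. By \eqref{apriori}, the functions $g^{\lambda_k}-f$ have a weak-$*$ cluster point $u_p$. Let $p<p'$, and choose $\delta>0$ with $p'+\delta<qp$ and $R\delta<p'-p$. On the middle third of the interval $p'q^{-j}<s<(p'+\delta)q^{-j}$, for large $j$, Theorem \ref{thm:main} gives
\[
u_{p'}\le R\delta q^{-j}+Cq^{-2j},\qquad u_p\ge(p'-p)q^{-j}-Cq^{-2j}.
\]
Hence $u_p\ne u_{p'}$.
\end{proof}

\section{Further Discussions}
\subsection{One-Dimensional Case}
The model \eqref{model} has a second state variable with unbounded volatility. If analyticity is dropped, convergence fails already for a Brownian motion with a bounded drift.

\begin{theorem}\label{thm:1d}
There are $T>0$ and a Lipschitz function $a:[0,T]\to[\frac12,1]$ with the following property. For $dX_t=a(T-t)dt+dW_t$ and $f(x)=x$, the regularized equilibrium satisfies $\E_{t,x}[T-\tau^\lambda]\to0$ along one sequence $\lambda\to0$, and $\E_{t,x}[\tau^\lambda-t]\to0$ along another. Both limits are uniform in $(t,x)$.
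\end{theorem}

\begin{proof}
Put $\delta_j=2^{-4^j}$ for $j\ge1$. Take a smooth $\chi:(0,\infty)\to[0,1]$ that vanishes on each $[\delta_j,2\delta_j]$ and equals one outside $\bigcup_j[\delta_j/2,3\delta_j]$, with $s\chi'$ and $s^2\chi''$ bounded. Let $\phi=cs^2\chi+s^5$, where $c$ and $T\le1$ are so small that $|\phi'|\le s$ on $[0,T]$. Define $u^0\ge0$ and $a$ by
\[
u^0+(u^0)^2=s+\phi,\qquad a=(u^0)'=\frac{1+\phi'}{1+2u^0}.
\]
Then $a$ is Lipschitz, and $\frac12\le a\le1-\frac s2$ if $T$ is small.

As in Theorem \ref{thm:exist}, the equilibrium is given by the global solution of
\[
u'=a-\pi u,\qquad Z'=a-1-2au+\pi(\lambda+2u^2),\qquad\pi=e^{-\Phi/\lambda},\quad\Phi=Z+2u^2,
\]
with zero initial values. Put $D=u^0-u=\int_0^s\pi u$. Since $a\ge1/2$, we have $\E[\tau^\lambda-t]\le2u$ and $\E[T-\tau^\lambda]\le2D$. A direct computation gives $\Phi=\phi+\lambda\int_0^s\pi-D(u^0+u)$. Therefore
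\begin{equation}\label{ode}
\Phi\ge\phi-2sD,\qquad(\Phi-\phi)'\le\pi(\lambda-2u^2).
\end{equation}

\noindent{\it Step 1. The sequence $\lambda=\delta_j^6$.}
As long as $D\le\lambda/c$, \eqref{ode} gives $D'\le s\exp(2s/c-\phi/\lambda)$. Split the integral of this bound at $3\delta_{j+1}$ and $\delta_j/2$. The first part is $O(\delta_j^8)$. On the second, $\phi\ge cs^2$, so it is at most $(1+o(1))\lambda/(2c)$. On the third, $\phi/\lambda\ge1/(32\delta_j)$, so it is $o(\lambda)$. Hence $D<\lambda/c$ on $[0,T]$ for large $j$.

\medskip\noindent{\it Step 2. The sequence $\lambda=\delta_j^5$.}
Put $\eta=\delta_j/100$. By \eqref{ode}, the positive function $y=e^{(\Phi-\phi)/\lambda}$ satisfies
\[
y'\le e^{-\phi/\lambda}(1-2u^2/\lambda).
\]
In particular $y\le2$. On $[\delta_j,2\delta_j]$ we have $\phi/\lambda\le32$. If $u\ge\eta$ throughout this interval, then $y$ would decrease by at least $e^{-32}\delta_j(2\eta^2/\lambda-1)$, which tends to infinity. So for large $j$ there is $s_1\in[\delta_j,2\delta_j]$ with $u(s_1)<\eta$.

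The function $U=Z+4\eta u$ satisfies $U(0)=0$ and $U'+\pi U\le5\eta-s/2$. Integrating from the last zero of $U$ shows that $U\le0$ for $s\ge20\eta$. At any $s\ge s_1$ where $u=\eta$, we therefore have $\Phi\le-2\eta^2$ and $u'\le1-\eta e^{2\eta^2/\lambda}<0$. So $u\le\eta$ after $s_1$, and $u\le2\delta_j$ on $[0,T]$.
\end{proof}

\subsection{Discrete Time Approximation}
In \cite[Section 5.2]{DZ}, stopping is restricted to multiples of $\Delta=T/N$ and the equilibrium is defined by backward induction. Each player stops exactly when the reward is at least the MV value of continuing. We show that this scheme can also rotate forever. Consider
\begin{equation}\label{cev}
dX_t=b(T-t)X_t\,dt+\sqrt{X_t}\,dW_t,\qquad f(x)=x,\qquad x\ge0,
\end{equation}
which does not satisfy Assumption \ref{ass:DZ}. Let $b$ be positive and real-analytic near $[0,T]$. Assume that, for some $s_*\in[0,T)$,
\begin{equation}\label{cross}
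b<1\ \text{ on }[0,s_*),\qquad b(s_*)=1,\qquad0<b'(s_*)<2 .
\end{equation}
When $s_*>0$, this condition is stable under $C^1$-small perturbations of $b$. In this subsection $q=(2+b'(s_*))/(2-b'(s_*))$.

A closed set $D\ni0$ defines the rule $\tau_D(t)=\inf\{t'\ge t:T-t'\in D\}$. We call it a pure equilibrium on a time interval if, at every $(t,x)$ with $t<T$ in that interval,
\[
J(t,x;\tau_D(t))\ge x,\qquad J(t,x;\tau_D(t))\ge J(t,x;\tau_D(t+h))\quad\text{for all small }h>0 .
\]
This implies the usual first-order condition on delayed stopping; compare \cite{BWZeq}.

\begin{theorem}\label{thm:discrete}
Assume \eqref{cev} and \eqref{cross}. There are $\delta>0$, an integer $j_0$, and an increasing analytic function $\psi$ near $0$ with $\psi(0)=0$ and $\psi'(0)=1$, such that the sets
\[
D_p=[0,s_*]\cup\{s_*+\psi^{-1}(pq^{-j}):j\ge j_0\},\qquad p\in[1,q),
\]
have the following properties on the time interval $T-t\le s_*+\delta$.
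\begin{enumerate}
\item[(i)] Every $D_p$ is a pure equilibrium.
\item[(ii)] For $x>0$, the discrete equilibrium stops exactly when $T-t$ belongs to a deterministic set $D^N$. Every sequence $N\to\infty$ has a subsequence along which $\dist(\cdot,D^N)\to\dist(\cdot,D_p)$ for some $p$, and every $p\in[1,q)$ occurs.
\item[(iii)] For $x>0$ and $s_*<T-t<s_*+\delta$, the value at $(t,x)$ of the discrete equilibrium rule does not converge as $N\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $I(v)=\int_\theta^vb$. If $X$ starts from $x$ at time $T-s$, then $X_{T-\theta}$ has mean $xe^{I(s)}$ and variance $xe^{I(s)}\int_\theta^se^{I(v)}dv$. Thus
\begin{equation}\label{Xi}
\begin{aligned}
J(T-s,x;T-\theta)-x&=xe^{I(s)}(s-\theta)\,\Xi(\theta,s),\\
\Xi(\theta,s)&=\frac1{s-\theta}\int_\theta^s\big(b(v)e^{-I(v)}-e^{I(v)}\big)dv .
\end{aligned}
\end{equation}
The sign does not depend on $x>0$, and the decision at the absorbing state $0$ does not affect the payoff. By backward induction, the discrete rule is therefore given by a set $D^N$. Also $\Xi<0$ for $\theta<s\le s_*$, so $D^N$ contains all grid points in $[0,s_*]$.

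From now on measure $s$ and $\theta$ from $s_*$. The function $\Xi$ is analytic near $(0,0)$, and
\[
\Xi(\theta,s)=\tfrac12b'(s_*)(s+\theta)-(s-\theta)+O(s^2+\theta^2).
\]
By the implicit function theorem, $\Xi(\theta,s)$ has the sign of $F(\theta)-s$ near the origin, where $F$ is analytic, $F(0)=0$ and $F'(0)=q>1$. Koenigs' linearization theorem \cite[Section 8]{Mil} gives an analytic $\psi$ near $0$ with $\psi(0)=0$, $\psi'(0)=1$ and $\psi\circ F=q\psi$. Choose $j_0$ large, and then $\delta$ small with $F(\delta)<\psi^{-1}(q^{-j_0})$.

Between two consecutive points of $D_p$ we have $\Xi>0$, and a short delay does not change the rule. At an isolated point of $D_p$, a short delay leads to the next point and gives the same value, because $\Xi=0$. At the remaining points of $D_p$, a short delay gives $\Xi<0$. This proves (i).

Let $d_1<d_2<\cdots$ be the positive points of $D^N$ in the neighbourhood under consideration. Then $d_1$ is the first positive grid point, and $d_{j+1}$ is the first grid point not less than $F(d_j)$. Hence
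\begin{equation}\label{pseudo}
0\le\psi(d_{j+1})-q\psi(d_j)\le C\Delta .
\end{equation}
For each $N$ choose a point $d_j$ in a fixed small compact interval away from zero, and pass to a subsequence along which it converges. By \eqref{pseudo}, $D^N$ then converges to some $D_p$.

To see that every $p$ occurs, put $\xi_N=d_1/\Delta\in(0,1]$. The number $d_{i+1}/\Delta$ is the least element of $\xi_N+\mathbb Z$ that is not less than $F(d_i)/\Delta$. For fixed $i$, we have $F(d_i)/\Delta=qd_i/\Delta+O(\Delta)$. We distinguish two cases.

If $s_*/T$ is irrational, fix $\xi\in(0,1)$ outside the countable field $\mathbb Q(q)$, and consider sequences with $\xi_N\to\xi$. No rounding ties occur in the limit, since $q(\xi+\mathbb Z)$ does not meet $\xi+\mathbb Z$. If $s_*/T$ is rational, consider only those $N$ with $\xi_N=1$. Ties are then decided by the sign of $F(\theta)-q\theta$, which is constant for small $\theta>0$ by analyticity.

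In both cases $d_i/\Delta\to k_i$, where $k_i$ does not depend on the sequence. By \eqref{pseudo}, for $j\ge i$,
\[
0\le q^{-j}\psi(d_j)-q^{-i}\psi(d_i)\le C\Delta q^{-i}.
\]
So $q^{-i}k_i$ increases to a finite limit $k>0$, and
\[
\psi(d_j)=\frac{kT}{N}\,q^j\,(1+o(1))\qquad\text{as }j,N\to\infty .
\]
In the rational case the admissible $N$ have bounded gaps. In the irrational case the same holds for the set of $N$ with $\xi_N$ in any fixed neighbourhood of $\xi$. We can therefore make $\log N$ converge to any prescribed value modulo $\log q$. This proves (ii).

Finally fix $s\in(0,\delta)$. As $p$ varies, the largest point $\theta$ of $D_p$ below $s$ takes every value in $(F^{-1}(s),s)$. The gain in \eqref{Xi} is positive on this interval and tends to zero as $\theta\uparrow s$. So it is not constant, which proves (iii).
\end{proof}

\section{Conclusions}
Under the standing assumption of \cite{DZ}, the regularized equilibria of the MV stopping problem need not converge. This holds even for real-analytic coefficients, with a regularized system that is uniquely solvable for every $\lambda$. In the model \eqref{model} the equilibrium creates a geometric sequence of selling dates near maturity, and the entropy term decides where that sequence lies. For the diffusions \eqref{cev}, the time step plays the same role. A general convergence theorem must therefore pass to subsequences or impose further structure.

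Several questions remain. In \eqref{model} the drift at maturity equals the variance penalty at every state, so the example is open in its two parameters but not among all coefficients. We do not know whether the entropy scheme diverges on an open set of smooth data, or for smooth time-homogeneous data. We have also not determined whether the cluster points in Corollary \ref{cor:main} are equilibria of the original problem.

\appendix
\section{Proof of Lemma \ref{lem:occ}}\label{app:A}
We first show that a step is optimal among monotone functions.

\begin{lemma}\label{lem:rearr}
If $\varphi:\R\to[1,R]$ is monotone, then $\Psi_\varphi(t,z)\le\kappa t^2$ for all $t>0$ and $z\in\R$.
\end{lemma}

\begin{proof}
By scaling, translation and reflection, assume that $t=1$, $z=0$ and $\varphi=1+\rho\chi$, where $\chi:\R\to[0,1]$ is nondecreasing. The claim is clear if $\chi$ is constant. Otherwise write $\Gamma^\chi=\int_0^1\chi(B_v)dv$, and choose $x_0\in\R$ such that $S=\mathbf 1_{(x_0,\infty)}$ satisfies $\E\Gamma^S=\E\Gamma^\chi$. It suffices to prove $\E(\Gamma^\chi)^2\le\E(\Gamma^S)^2$.

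Let $p_t$ be the density of $B_t$, and put
\[
G(x)=\int_0^1p_t(x)\,dt,\qquad k(x)=\int_x^\infty G .
\]
Taking Laplace transforms gives $\int_0^tp_v(x)p_{t-v}(y)dv=\mathbb P(B_t>|x|+|y|)$. By the Markov property, for bounded $\chi_1,\chi_2$,
\begin{gather*}
\E[\Gamma^{\chi_1}\Gamma^{\chi_2}]=\iint\chi_1(x)\chi_2(x')K(x,x')\,dx\,dx',\\
K(x,x')=k(|x|+|x-x'|)+k(|x'|+|x-x'|).
\end{gather*}
Taking $\chi_2=1$ shows that $\int K(x,x')dx'=G(x)$. On $(0,\infty)$ we have $G''=2p_1$. So $G$ is a repeated tail integral of a log-concave function, and is log-concave there. Consequently
\begin{equation}\label{ratio}
k(x+c)/G(x)\ \text{ is nonincreasing in }x\ge0\text{ and in }c\ge0 .
\end{equation}

We claim that $Q_{x_1}(x)=G(x)^{-1}\int_{x_1}^\infty K(x,x')dx'$ is nondecreasing in $x$, for every $x_1$. Since $Q_{x_1}(x)=1-Q_{-x_1}(-x)$, it is enough to consider $x\ge0$. For $0\le x\le x_1<x'$, the kernel $K=k(x')+k(2x'-x)$ is nondecreasing in $x$, while $G$ decreases. For $x\ge\max(x_1,0)$ and $x'<x_1$,
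\[
K(x,x')=k\big(x+(x-x')\big)+k\big(x+(|x'|-x')\big).
\]
By \eqref{ratio}, $K/G$ is then nonincreasing in $x$, and so is $1-Q_{x_1}$. This proves the claim.

Up to a constant, the nondecreasing function $S+\chi$ is almost everywhere a positive mixture of steps. Hence $Q(x)=G(x)^{-1}\int K(x,x')(S+\chi)(x')dx'$ is nondecreasing. Since $\int(S-\chi)G=0$,
\[
\E(\Gamma^S)^2-\E(\Gamma^\chi)^2=\int(S-\chi)(x)\big(Q(x)-Q(x_0)\big)G(x)\,dx\ge0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:occ}]
A Brownian motion leaves $[-\frac14,\frac14]$ before time $t$ with probability at most $16t$. So replacing $\alpha$ outside $[z-\frac14,z+\frac14]$ by any function with values in $[1,R]$ changes $\Psi_\alpha(t,z)$ by at most $Ct^3$.

(i) Put $w(z)=\cosh z\sin z$. Since $w'=\cosh z\,(\tanh z\sin z+\cos z)$, the function $w$ is monotone within distance $3/4$ of each zero of the sine. If $z$ is within $1/2$ of such a zero, the bound follows from Lemma \ref{lem:rearr}. Otherwise $|w|\ge c\cosh$ on $[z-\frac14,z+\frac14]$, and hence $|\alpha'|\le C$ there. In that case $\Var A_t^\alpha(z)\le Ct^3$, which is enough because $\kappa>0$.

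(ii) The function whose supremum defines $\kappa$ is continuous and has negative limits at $\pm\infty$. So the supremum is attained at some $z_*$. Let $\varphi$ be the step function with values $1$ and $R$ that jumps at $z_1$ in the same direction as $\alpha$. For one of the points $z=z_1\pm z_*\sqrt t$ we have $\Psi_\varphi(t,z)=\kappa t^2$. By enlarging $C$, we may assume $|z_*|\sqrt t\le1/2$.

For $|z'-z_1|\le1$ we have $|w(z')|\ge ce^{|z_1|}|z'-z_1|$ and $|\alpha-\varphi|(z')\le\rho e^{-2|w(z')|}$. Therefore
\[
\int_{z_1-1}^{z_1+1}|\alpha-\varphi|\le Ce^{-|z_1|}\le Ct^2 .
\]
The expected occupation density of $B$ up to time $t$ is at most $C\sqrt t$. Together with the exit estimate, this gives $\E|A_t^\alpha(z)-A_t^\varphi(z)|\le Ct^2$. Both variables are at most $Rt$, so $|\Psi_\alpha(t,z)-\Psi_\varphi(t,z)|\le Ct^3$.
\end{proof}

\section{A Barrier Lemma}
\begin{lemma}\label{lem:barrier}
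Let $M\ge1$, $0<\eta<1/(2M)$ and $w_1\ge0$. Let $w\le M$ be of class $C^{1,2}$ on $[s_1-\eta,s_1]\times[z_1-\eta,z_1+\eta]$, and suppose that $\cP w\le-\eta^{-3}$ wherever $w>w_1$. Then
\[
w(s_1,z)\le w_1+M(z-z_1)^2/\eta^2\qquad\text{for }|z-z_1|\le\eta .
\]
\end{lemma}

\begin{proof}
Put $\bar w=w_1+M(s_1-s)/\eta+M(z-z_1)^2/\eta^2$. Then $\bar w\ge w$ on the bottom and the sides of the box, and $\cP\bar w=-M/\eta-M/\eta^2>-\eta^{-3}$. At a positive maximum of $w-\bar w$ we would have both $w>w_1$ and $\cP w\ge\cP\bar w$, which is impossible.
\end{proof}

\end{document}
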